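# Sample Complexity of Wasserstein-Robust Constrained MDPs: One Constraint Brings the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulator samples are needed to learn a policy that is nearly optimal and nearly feasible against the worst transition model in a Wasserstein ball around an unknown nominal model. Without the constraint, $\tilde{\mathcal O}(|S||A|/\epsilon^2)$ samples suffice at any fixed horizon, whatever the geometry of the state space $S$. The same rate has been claimed for the robust constrained Markov decision process (CMDP). We show that a single constraint changes the rate, and we determine the new one. Take a $d$-dimensional grid and a $p$-Wasserstein ball whose radius $\rho$ lies between the grid spacing and a small constant, and put $\alpha=\min\{p,2\}$. At any fixed horizon $H\ge3$, the minimax number of samples per state-action pair is $\tilde\Theta(\rho^{-d}\epsilon^{-2})$ if $d\le2\alpha$, and $\tilde\Theta(\min\{\rho^{-d}\epsilon^{-d/\alpha},\,|S|^{1-2\alpha/d}\rho^{-2\alpha}\epsilon^{-2}\})$ otherwise. For $p=1$ we also characterize the complexity on every bounded-degree graph by its packing numbers. On a binary tree it is quadratic in $|S|$, up to logarithms. The lower bounds allow adaptive sampling and history-dependent policies, and they hold for both static and dynamic adversaries. The upper bound holds for any number of constraints. *To our knowledge, this is the first minimax characterization for Wasserstein-robust CMDPs.*

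## 1 Introduction

A controller often has to earn reward while keeping a second quantity, such as battery charge or time spent in a safe region, above a prescribed level. The constrained Markov decision process (CMDP) is the standard model for this task (Altman, 1999). When the controller is trained in a simulator, its guarantee should also survive the simulator's errors.

If states describe positions, velocities or queue lengths, a typical error sends the system to a state *near* the predicted one. Wasserstein uncertainty sets express this. They also appear to be statistically cheap. Learning a $d$-dimensional distribution in Wasserstein distance takes a number of samples exponential in $d$, yet an unconstrained Wasserstein-robust MDP can be learned at a rate that does not involve $d$ (Xu et al., 2023).

Ghosh (2024) initiated the study of sample complexity for robust CMDPs. Theorem 4 of that paper states that, for Wasserstein sets on a space of unit diameter, $\tilde{\mathcal O}(H^5|S||A|/(\rho^{2p}\epsilon^2))$ samples suffice, as in the unconstrained problem. The constraint would then cost nothing. We ask:

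*What is the statistical price of a constraint in a Wasserstein-robust MDP?*

**Our Contributions:** Let $V_r^\pi$ and $V_g^\pi$ be the worst-case expected total reward and utility of a policy $\pi$. The two worst cases are taken separately. The problem is

$$\max_\pi V_r^\pi\quad\text{subject to}\quad V_g^\pi\ge b.\tag{1}$$

We assume that it is feasible and write $\pi^*$ for an optimal policy.

**Definition 1.** *A policy $\hat\pi$ is an $\epsilon$-solution if $V_r^{\hat\pi}\ge V_r^{\pi^*}-\epsilon$ and $V_g^{\hat\pi}\ge b-\epsilon$.*

Let $M(u)$ be the largest number of states with pairwise distances at least $u$. Put $\alpha=\min\{p,2\}$ and

$$\Gamma(z)=\sup_{z\le\tau\le1}\ \tau^2\,M(\rho\tau^{1/\alpha}).\tag{2}$$

Our results are as follows.

1. **The price of a constraint is $\Gamma$.** At a fixed horizon, the sample complexity is $|S||A|\Gamma(\epsilon)/\epsilon^2$, up to logarithmic factors outside and inside $\Gamma$ (Theorems 1 and 2). This holds on Euclidean grids for every $p\ge1$, and on every bounded-degree graph for $p=1$. On a fine grid with $p=1$ and $d\ge3$, for example, the rate is $|S||A|(\rho\epsilon)^{-d}$.

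2. **There is a critical dimension.** The bound stated by Ghosh (2024) holds on $d$-dimensional grids, up to logarithms, if and only if $d\le2\alpha$. Above this dimension no algorithm attains it. This remains true if the learner may return any policy and only has to compete with Markov policies (Theorem 3).

3. **Up to the critical dimension, the horizon dependence is $H^3$.** For a fixed radius and $d\le2\alpha$, the minimax rate is $\tilde\Theta(H^3|S||A|/\epsilon^2)$.

### 1.1 Related Literature

**CMDP:** With a generative model and no model mismatch, an $\epsilon$-solution costs essentially as many samples as an $\epsilon$-optimal policy of an unconstrained MDP (Vaswani et al., 2022, in the discounted setting).

**Robust MDP:** Robust dynamic programming is developed in Iyengar (2005). Xu et al. (2023) prove bounds linear in $|S|$ for several uncertainty sets, including Wasserstein balls. Shi et al. (2023) show that total variation uncertainty shortens the effective horizon. Our $H^3$ bound exploits a related effect.

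**Robust CMDP:** Wang et al. (2022) study primal-dual methods. Kitamura et al. (2026) prove NP-hardness for stationary policies with multiple constraints. The closest works are Ghosh (2024) and Ganguly & Ghosh (2025). The latter shows that Markov policies can be suboptimal. It also gives an oracle-free $\tilde{\mathcal O}(H^5|S||A|/\epsilon^2)$ algorithm for total variation, $\chi^2$ and KL sets, which competes with policies that meet the threshold on every trajectory. Neither paper proves a sample lower bound.

**Statistical optimal transport:** Gao (2023) shows that Wasserstein-robust optimization can avoid the curse of dimensionality. The exponent $d/\min\{p,2\}$ is known from the estimation of transport costs (Chizat et al., 2020; Manole & Niles-Weed, 2024; Hundrieser et al., 2024). From these works we borrow the semiconcavity argument for the upper bound and the use of translated point sets for $p>2$. Our testing lemma uses the moment-matching method of Lepski et al. (1999) and Cai & Low (2011). Jiao et al. (2018) and Niles-Weed & Rigollet (2022) applied that method to distance estimation. The new step is to show that one constraint forces a learner to solve such an estimation problem at a constant fraction of all state-action pairs.

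## 2 Problem Formulation

**Constrained Markov decision process:** The state space $S$ and action space $A$ are finite. An episode starts at a fixed state and has $H$ steps. The rewards $r_h(s,a)$ and utilities $g_h(s,a)$ lie in $[0,1]$. The nominal model $P^0$ consists of the *rows* $P^0_{h,s,a}$, each a distribution of the next state. Policies may randomize and use the history unless we call them Markov. We write $Pv=\sum_sP(s)v(s)$.

**Uncertainty set:** The state space carries a metric $D$ of diameter $1$. For $p\ge1$, let $W_p^p(P,Q)$ be the minimum of $\mathbb E\,D(X,Y)^p$ over couplings of $P$ and $Q$. Put $\beta=\rho^p$ and

$$\mathcal B(P)=\{Q:W_p^p(P,Q)\le\beta\},\qquad L_Pv=\min_{Q\in\mathcal B(P)}Qv.$$

Linear programming duality gives

$$L_Pv=\max_{\eta\ge0}\{Pv^{[\eta]}-\eta\beta\},\qquad v^{[\eta]}(x)=\min_y\{v(y)+\eta D(x,y)^p\}.\tag{3}$$

**Robust CMDP:** At step $h$ an adversary chooses the next-state distribution from $\mathcal B(P^0_{h,s_h,a_h})$. A *dynamic* adversary may use the history, as in Ganguly & Ghosh (2025). A *static* adversary fixes one distribution for each row, as in Ghosh (2024). The two give the same values to Markov policies. The dynamic adversary is our default. For $j=r,g$, we write $V_j^\pi(P)$ for the worst-case value when the nominal model is $P$, and $V_j^\pi=V_j^\pi(P^0)$.

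**Geometry:** We treat two families of state spaces. In both, $\ell$ is the smallest distance between two states.

- *Grids:* $S=\ell\mathbb Z^d\cap[0,d^{-1/2}]^d$ with Euclidean distance, where $d^{-1/2}/\ell$ is an integer. Any $p\ge1$ is allowed. Here $M(u)\asymp\min\{|S|,u^{-d}\}$ for $u\le1$.
- *Graphs:* $S$ is a connected graph of bounded degree with edges of length $\ell$ and the shortest-path distance. Here $p=1$.

Throughout, $\ell\le\rho\le\rho_0$ for a small constant $\rho_0$. The positive constants $\rho_0,c,C$ depend only on $(p,d)$ or on the degree bound, and $c,C$ may change from line to line.

**Generative model and learning goal:** The learner knows everything except $P^0$. A query $(h,s,a)$ returns an independent sample from $P^0_{h,s,a}$, and queries may be adaptive. Fix $S,A,H,\rho$ and $\epsilon$. We let $N^*$ be the smallest query budget with which some learner returns an $\epsilon$-solution with probability at least $3/4$ on every feasible instance.

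## 3 Solution Methodology

**Why does the unconstrained analysis not carry over?** For one fixed $v$, formula (3) involves only a one-parameter family of functions, so $L_Pv$ is easy to estimate. In unconstrained backward induction, the value function at step $h+1$ is independent of the samples at step $h$ and can be treated as fixed. With a constraint, the best trade-off at step $h+1$ depends on the transition probabilities at step $h$. The proof in Ghosh (2024) applies a concentration bound for a fixed policy to the learned policy, which lacks this independence. We now show that, for Wasserstein sets, the dependence is a real obstacle.

### 3.1 Rationale behind the lower bound

Suppose that at a state $y$ the agent can exchange reward for utility. Suppose also that the reward adversary moves the mass of a state $x^+$ to $y$, while the utility adversary moves the mass of a different state $x^-$ to $y$. The right decision at $y$ then depends on which of $x^+$ and $x^-$ is more likely under the nominal model. A large state space has room for many such switches.

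**Definition 2.** *Let $I=\{\pm1,\dots,\pm m\}$ and $\kappa>0$. An $(m,\kappa)$-switch system consists of distinct states $o,o'$ and $x_i^+,x_i^-,y_i$ $(i\in I)$, together with offsets $\phi_i^\pm\ge0$. Put*

$$R=D(o,o'),\qquad \psi=(D/R)^p,\qquad t_i^\pm=\phi_i^\pm+\psi(x_i^\pm,y_i).$$

*We require the following for every $i$ and both signs.*

*(a) $R\ge2\rho$ and $D(x_i^\pm,y_i)\le\rho$. The states $x_i^\pm,y_i$ are at distance at least $R$ from $o$.*

*(b) $t_{-i}^\pm=t_i^\pm$.*

*(c) $t_i^\pm+\kappa$ is at most each of the following: $1$; $\psi(x_i^\pm,o')$; $\psi(x_i^\pm,x_l^\mp)$ for all $l$; and $\phi_l^\pm+\psi(x_i^\pm,y_l)$ for all $l\ne i$.*

The pair $o,o'$ absorbs the adversary's spare budget. Condition (c) makes $y_i$ the adversary's best destination for $x_i^\pm$, whatever the agent does there.

For $\xi\in[-1,1]^m$, put $\xi_{-i}=-\xi_i$ and $\|\xi\|=\frac1m\sum_{i=1}^m|\xi_i|$. Define a row by

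$$P_\xi(o)=\frac12,\qquad P_\xi(x_i^\pm)=\frac{1\pm\xi_i}{8m}.$$

For a decision vector $\sigma\in[-1,1]^I$, define

$$v_\sigma^\pm(s)=\begin{cases}\phi_i^\pm+\kappa(1\pm\sigma_i)/2,&s=y_i,\\0,&s=o'\text{ or }s=x_l^\mp\text{ for some }l,\\1,&\text{otherwise.}\end{cases}$$

Both functions take values in $[0,1]$. They will be the reward $(+)$ and the utility $(-)$.

**Lemma 1.** *There are numbers $K^\pm$, independent of $\xi$ and $\sigma$, and distributions $Q_\xi^\pm\in\mathcal B(P_\xi)$, independent of $\sigma$, such that*

$$L_{P_\xi}v_\sigma^\pm=Q_\xi^\pm v_\sigma^\pm=K^\pm+\frac{\kappa}{16m}\sum_{i\in I}(\xi_i\pm1)\sigma_i.$$

Let $\sigma(\xi)\in\{\pm1\}^I$ be the sign vector of $\xi$, with ties broken so that $\sigma_{-i}=-\sigma_i$. Lemma 1 gives

$$L_{P_\xi}v^\pm_{\sigma(\xi)}=K^\pm+\frac\kappa8\|\xi\|,\tag{4}$$

$$Q_\xi^+v_\sigma^++Q_\xi^-v_\sigma^-\le K^++K^-+\frac\kappa4\|\xi\|\quad\text{for every }\sigma.\tag{5}$$

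The worth of a row is therefore an $\ell_1$ norm in $m$ dimensions. The next lemma says how large $m$ can be.

**Lemma 2.** *For every $\tau\in(0,1]$, the state space contains an $(m,\kappa)$-switch system with $\kappa\ge c\tau$ and $cM(\rho\tau^{1/\alpha})\le m\le M(\rho\tau^{1/\alpha})$.*

Both lemmas are proved in Appendix A.

### 3.2 Learning the unknown uncertainty set

For the upper bound we learn each whole ball. Define

$$\mathcal F=\{v^{[\eta]}:v\in[0,1]^S,\ 0\le\eta\le1/\beta\},\qquad\|P-P'\|_{\mathcal F}=\sup_{f\in\mathcal F}|Pf-P'f|.$$

**Lemma 3.** *If $\|P-P'\|_{\mathcal F}\le\Delta$, every member of $\mathcal B(P')$ is within total variation distance $\Delta$ of a member of $\mathcal B(P)$.*

**Lemma 4.** *Let $0<\Delta\le1$, and let $\hat P$ be the empirical distribution of $N$ samples from $P$. Then $\|\hat P-P\|_{\mathcal F}\le\Delta$ with probability at least $1-\delta'$, provided*

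$$N\ge C\Delta^{-2}\left(\Gamma(c\Delta)\log^3(2/\Delta)+\log(1/\delta')\right).\tag{6}$$

An error of $\Delta$ in each row changes values by at most $H^2\Delta$. A policy with memory can do better by running $\pi$ on an internal copy of the trajectory.

Given a policy $\pi$, a nominal model $P$ and the accuracy $\Delta$, define the *shadow policy* $\mathrm{Sh}(\pi,P)$ as follows. It keeps an internal history, which starts at the initial state and is initially *attached*. At each step it plays the action $a$ that $\pi$ draws on the internal history. After the real transition it tosses a coin. The success probability is $\beta/(\beta+\Delta)$ if the history is attached and $\beta$ otherwise.

- On success, it appends the real next state, and the history is attached.
- On failure, it appends a sample from $P_{h,\tilde s,a}$, where $\tilde s$ is the current internal state, and the history is detached.

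**Lemma 5.** *Suppose all corresponding rows of two nominal models $P,P'$ are within $\Delta$ in $\|\cdot\|_{\mathcal F}$. For every $\pi$ and $j=r,g$:*

*(i) $V_j^\pi(P')\ge V_j^\pi(P)-H^2\Delta$, for either adversary;*

*(ii) $V_j^{\mathrm{Sh}(\pi,P)}(P')\ge V_j^\pi(P)-H\Delta/\beta^2$, for the dynamic adversary.*

Lemmas 3–5 are proved in Appendix B.

### 3.3 Optimization oracle

Like Ghosh (2024), we use an oracle for the empirical planning problem. It consumes no samples. Our lower bounds allow unlimited computation.

**Algorithm 1** (plug-in learning with a shadow policy)

1. Set $\bar H=\min\{H,\beta^{-2}\}$ and $\Delta=\epsilon/(2H\bar H)$.
2. Sample each row $N$ times, with $N$ given by (6) for $\delta'=\delta/(H|S||A|)$. Let $\hat P$ be the empirical model.
3. Let $\tilde\pi$ maximize $V_r^\pi(\hat P)$ subject to $V_g^\pi(\hat P)\ge b-\epsilon/2$. If this is infeasible, take any policy.
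4. Return $\tilde\pi$ if $\bar H=H$, and $\mathrm{Sh}(\tilde\pi,\hat P)$ otherwise.

## 4 Main Results

The upper bounds are proved in Appendix C, and the lower bounds and the corollary in Appendix D.

**Theorem 1.** *For $\epsilon,\delta\in(0,1)$, Algorithm 1 returns an $\epsilon$-solution with probability at least $1-\delta$, using*

$$N_{tot}=\tilde{\mathcal O}\left(\frac{H^3\bar H^2|S||A|}{\epsilon^2}\ \Gamma\Big(\frac{c\,\epsilon}{H\bar H}\Big)\right)$$

*samples. The same bound holds for any number of constraints. With $\bar H$ replaced by $H$, it also holds for the static adversary, and for the problem in which all policies are required to be Markov.*

**Theorem 2.** *Let $H\ge3$, $|A|\ge2$ and $\Lambda=\log(2M(\rho\epsilon))$, and suppose $C\epsilon\Lambda\le1$. For either adversary,*

$$N^*\ge\frac{c\,|S||A|}{\epsilon^2}\max\left\{\frac{\Gamma(C\epsilon\Lambda)}{\Lambda},\ H^3\right\}.$$

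*This holds even if the learner is promised that some policy has $V_g^\pi\ge b+1/2$.*

**Corollary 1.** *Under the conditions of Theorem 2, on a $d$-dimensional grid and for fixed $H$,*

$$N^*=\begin{cases}\tilde\Theta\left(\dfrac{|S||A|}{\rho^d\epsilon^2}\right),&d\le2\alpha,\\[3ex]\tilde\Theta\left(|S||A|\min\left\{\dfrac1{\rho^d\epsilon^{d/\alpha}},\ \dfrac{|S|^{1-2\alpha/d}}{\rho^{2\alpha}\epsilon^2}\right\}\right),&d>2\alpha.\end{cases}$$

*If instead $\rho$ is fixed, $H$ varies and $d\le2\alpha$, then $N^*=\tilde\Theta(H^3|S||A|/\epsilon^2)$ for the dynamic adversary.*

On a complete binary tree, $\ell\asymp1/\log|S|$. Taking $\tau=\ell/\rho$ in (2) shows that $N^*=\tilde\Theta(|S|^2|A|/\epsilon^2)$ for fixed $H,\rho$ and $\epsilon\le c/\log^2|S|$.

The factor $\Gamma$ is caused by the constraint. The argument of Xu et al. (2023) gives the following bound for comparison.

**Proposition 1.** *Without the constraint, $\tilde{\mathcal O}(H^5|S||A|/\epsilon^2)$ samples suffice on every finite metric space of diameter $1$. The radius enters only through a logarithm.*

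The policy that certifies the optimum in Theorem 2 remembers the previous state-action pair. The next result shows that a Markov comparator does not restore the unconstrained rate.

**Theorem 3.** *Let $H\ge3$, $|A|\ge2$ and $\epsilon\le c(\ell/\rho)^\alpha/\log|S|$. Restrict to instances with a feasible Markov policy, and let $\pi^*$ in Definition 1 be the best such policy. For either adversary, a learner that may return any policy and succeeds with probability $3/4$ needs*

$$N_{tot}\ge\frac{c\,|S||A|\min\{|S|,|A|\}}{\epsilon^2\log|S|}\Big(\frac\ell\rho\Big)^{2\alpha}.$$

**Remark 1 (the earlier bound).** If $d\le2\alpha$, the Markov version of Theorem 1 gives $\tilde{\mathcal O}(H^5|S||A|/(\rho^d\epsilon^2))$. Since $d\le2p$, this recovers the rate in Theorem 4 of Ghosh (2024). If $d>2\alpha$, fix $\rho$ and $H$, and take $|A|=|S|$ and the largest $\epsilon$ allowed in Theorem 3. The lower bound then exceeds that rate by $|S|^{1-2\alpha/d}$, up to logarithms. For $p=1$ the earlier statement therefore already fails on three-dimensional grids.

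## 5 Discussions, Limitations, and Future Works

At a fixed horizon, an unconstrained learner needs to evaluate each uncertainty ball on one value function. With one constraint it needs essentially enough samples to learn the entire ball, and further constraints are then free. Within the range $\ell\le\rho\le\rho_0$, a smaller radius makes the problem harder, because more switches fit in the state space.

**Dependence on the horizon:** Above the critical dimension, our bounds match in $|S|,|A|,\epsilon$ and $\rho$, but not in $H$. The optimal power of $H$ there remains open.

**Other limitations:** The lower bounds do not cover radii below $\ell$, or total variation, $\chi^2$ and KL sets. For a Markov comparator on grids with $d>2\alpha$, Theorem 3 matches the upper bound only when $|A|\gtrsim|S|$ and $\epsilon$ is small. We do not address the running time of the oracle.

---

**Organization of Appendix:** Appendix A treats switch systems, and Appendix B treats estimation of the uncertainty sets. Appendices C and D prove the main results. Appendix E states three standard facts and proves two statistical lemmas.

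## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

Measured by the cost $\psi$, the adversary's budget is $\omega=(\rho/R)^p\le1/2$. Fix a sign, write $v=v_\sigma^\pm$, and let $\bar v(x)=\min_y\{v(y)+\psi(x,y)\}$. Taking $\eta=R^{-p}$ in (3) gives

$$L_Pv\ge P\bar v-\omega.\tag{7}$$

We compute $\bar v$ on the support of $P_\xi$.

- $\bar v(x_i^\mp)=0$, attained by staying put.
- $\bar v(x_i^\pm)=t_i^\pm+\kappa(1\pm\sigma_i)/2$, attained at $y_i$. This value is at most $t_i^\pm+\kappa$, and by (c) every other destination gives at least that much.
- $\bar v(o)=1$, attained at both $o$ and $o'$. By (a), every state with $v<1$ costs at least $1$ to reach from $o$.

Define $Q_\xi^\pm$ by moving all the mass of each $x_i^\pm$ to $y_i$, and spending the remaining budget on moving mass from $o$ to $o'$. The first move costs at most $\omega$ by (a). The second needs mass at most $\omega\le P_\xi(o)$.

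This plan costs exactly $\omega$, sends all mass to minimizers, and does not depend on $\sigma$. Hence it attains equality in (7):

$$L_{P_\xi}v=Q_\xi^\pm v=\frac12-\omega+\sum_{i\in I}\frac{1\pm\xi_i}{8m}\Big(t_i^\pm+\kappa\frac{1\pm\sigma_i}2\Big).$$

We have $\sum_I\xi_i=0$, and $\sum_I\xi_it_i^\pm=0$ by (b). Expanding proves the lemma with

$$K^\pm=\frac12-\omega+\frac\kappa8+\frac1{8m}\sum_{i\in I}t_i^\pm.\qquad\square$$

### A.2 Proof of Lemma 2

Let $R$ be a multiple of $\ell$ in $[2\rho,3\rho]$. It suffices to obtain $m\ge cM(\rho\tau^{1/\alpha})$, since surplus pairs of switches can be discarded.

**Graphs.** Take $\rho_0\le1/24$. Let $u$ be the largest multiple of $\ell$ not exceeding $\max\{\ell,\rho\tau/6\}$, so that $\rho\tau/12\le u\le\rho$. Then $M(6u)\ge cM(\rho\tau)$. If $6u\le\rho\tau$, this follows from monotonicity. Otherwise $u=\ell$, and bounded degree gives $M(6\ell)\ge c|S|$. Points along a diameter also show that $M(6u)\ge4$.

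Take $M(6u)$ states with pairwise distances at least $6u$. Each is at distance at least $1/2$ from one of the two ends of a fixed diameter. Hence one end $o$ is that far from at least half of them. Keep the largest possible even number of these states and pair them arbitrarily.

From each kept state, follow a shortest path to $o$, and let $x^+,y,x^-$ be the points at distances $0,u,2u$ along it. Choose $o'$ at distance $R$ from $o$.

Different triples are at least $2u$ apart. Every triple is at distance at least $1/2-2\rho\ge R+2u$ from $o$, and hence at least $2u$ from $o'$. Put $\phi^\pm=0$ and $\kappa=u/R\ge\tau/36$. Then $t_i^\pm+\kappa=2u/R\le1$, and (a)–(c) hold.

**Grids.** Let $u$ be the largest multiple of $\ell$ not exceeding $\max\{\ell,\rho\tau^{1/\alpha}\}$. Then

$$\rho\tau^{1/\alpha}/2\le u\le\rho,\qquad u^{-d}\ge cM(\rho\tau^{1/\alpha}).$$

If $p\le2$, put $U=u$. If $p>2$, let $U$ be the largest multiple of $\ell$ not exceeding $\rho$. In both cases $u\le U\le\rho$. Define

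$$Z=u\mathbb Z^d\cap[0,U/(4p)]^d,\qquad\kappa=\frac{U^{p-2}u^2}{4R^p}.$$

Then $|Z|\ge(U/(4pu))^d$ and $\kappa\ge c(u/\rho)^\alpha\ge c\tau$. If $p\le2$, then $Z=\{0\}$.

Put $o=0$ and $o'=Re_1$. Call $z_0\in6U\mathbb Z^d$ an *anchor* if $z_0+[-U,2U]^d$ lies in the cube and all its points have first coordinate at least $5\rho$. For small $\rho_0$ we can choose an even number of anchors that is at least $\max\{2,cU^{-d}\}$. Each chosen anchor carries a *block* of switches, one for each $z\in Z$:

$$y=z_0+z,\qquad x^\pm=y\pm Ue_1,\qquad\phi^+=\frac{pU^{p-1}z_1}{R^p},\qquad\phi^-=\frac{U^p}{4R^p}-\phi^+.$$

These states are distinct, and (a) holds. Pair the blocks, and pair each switch with its translate in the partner block. This gives (b) and $m\ge cu^{-d}$.

It remains to check (c). The offsets and $\kappa$ all lie in $[0,\frac14(U/R)^p]$, so

$$t^\pm+\kappa\le\tfrac32(U/R)^p\le1.$$

Thus (c) holds for every destination at distance at least $3U/2$ from $x^\pm$. This covers $o'$, all other blocks, and the states $x^\mp$ of the same block.

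The remaining destinations are $y'=z_0+z'$ with $z'\ne z$. They exist only if $p>2$. Convexity of $t\mapsto t^{p/2}$ at $t=U^2$ gives

$$\|x^\pm-y'\|_2^p\ge U^p\pm pU^{p-1}(z_1-z_1')+\frac p2U^{p-2}\|z-z'\|_2^2.$$

Divide by $R^p$ and add the offset $\phi^\pm$ of $y'$. The terms in $z_1'$ cancel. Since $\|z-z'\|_2\ge u$, the result is at least $t^\pm+\kappa$. $\square$

## B Proofs of Lemmas 3, 4 and 5

### B.1 Proof of Lemma 3

For $v\in[0,1]^S$, the objective in (3) is nonnegative at $\eta=0$ and negative for $\eta>1/\beta$. Hence $|L_Pv-L_{P'}v|\le\Delta$. For $Q'\in\mathcal B(P')$, the minimax theorem gives

$$\min_{Q\in\mathcal B(P)}\mathrm{TV}(Q,Q')=\max_{v\in[0,1]^S}(L_Pv-Q'v)\le\max_{v\in[0,1]^S}(L_Pv-L_{P'}v)\le\Delta.\qquad\square$$

### B.2 Proof of Lemma 4

Functions in $\mathcal F$ take values in $[0,1]$. Let $\mathcal N(\tau)$ be the sup-norm covering number of $\mathcal F$. We first show that

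$$\log\mathcal N(\tau)\le C\,M\big(\rho(\tau/4)^{1/\alpha}\big)\log(2/\tau),\qquad0<\tau\le1.\tag{8}$$

**Graphs.** Each $f\in\mathcal F$ is $1/\rho$-Lipschitz. It is therefore determined within $\tau$ by its values on a maximal $\rho\tau/4$-separated set, rounded to multiples of $\tau/2$. This gives (8).

**Grids.** Fix $0<\eta\le1/\beta$. The minimizer defining $v^{[\eta]}(x)$ is within distance $\eta^{-1/p}$ of $x$. Since $\eta^{-1/p}\ge\rho$, we can cover the grid by at most $C\rho^{-d}$ cubes of side $\eta^{-1/p}$. After rescaling one of them to $[0,1]^d$, the function agrees on the states in that cube with

$$f(x)=\min_{y\in Y}\{v(y)+\|x-y\|_2^p\}$$

for a finite set $Y\subset[-1,2]^d$.

If $p\ge2$, the Hessian of the cost is at most $\lambda I$ on this domain, with $\lambda=C$. Then $\frac\lambda2\|x\|_2^2-f(x)$ is a maximum of convex functions, and is bounded and Lipschitz. Fact 1 gives entropy at most $C\tau^{-d/2}$.

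If $p<2$, replace the cost by $(\|x-y\|_2^2+\zeta^2)^{p/2}$ with $\zeta^p=\tau/2$. This changes $f$ by at most $\tau/2$. The new cost has bounded gradient and Hessian at most $\lambda I$, with $\lambda=p\zeta^{p-2}$. The same argument gives entropy at most $C(\lambda/\tau)^{d/2}\le C\tau^{-d/p}$.

For fixed $\eta$, the total entropy is thus at most $C\rho^{-d}\tau^{-d/\alpha}$. The function $v^{[\eta]}$ is $1$-Lipschitz in $\eta$. Discretizing $\eta$ therefore adds $\log(C/(\beta\tau))$, which is absorbed into this bound. Rounding all $|S|$ values gives the alternative bound $C|S|\log(2/\tau)$. The smaller of the two proves (8).

**Concentration.** By (8), $\tau^2\log\mathcal N(\tau)\le C\Gamma(z/4)\log(2/z)$ for $z\le\tau\le1$. Hence

$$\int_z^1\sqrt{\log\mathcal N(\tau)}\,d\tau\le C\sqrt{\Gamma(z/4)}\,\log^{3/2}(2/z).$$

Apply Fact 2 with $z$ a small constant multiple of $\Delta$. $\square$

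### B.3 Proof of Lemma 5

(i) Given an adversary for $P'$, replace each of its distributions by a nearest member of the corresponding ball around $P$. A static adversary remains static. By Lemma 3, the two trajectories can be coupled to agree with probability at least $1-H\Delta$. Returns lie in $[0,H]$, so their expectations differ by at most $H^2\Delta$.

(ii) The shadow policy uses private randomness. Conditioning its action on the real history gives an equivalent history-dependent policy. This conditional law does not depend on the adversary, whose transition probabilities cancel in Bayes' formula.

Fix an adversary for $P'$. Condition on the real history, the internal history and the coins, up to and including the action $a$ at step $h$. Let $Q$ be the adversary's distribution and put $\tilde P=P_{h,\tilde s,a}$. The next internal state has law $qQ+(1-q)\tilde P$, where $q$ is the coin's success probability. Mixing couplings gives

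$$W_p^p\big(\tilde P,\ qQ+(1-q)\tilde P\big)\le q\,W_p^p(\tilde P,Q).$$

If the history is detached, then $q=\beta$ and $W_p^p\le1$. If it is attached, the internal and real states agree. Lemma 3 and $D\le1$ then give $W_p^p(\tilde P,Q)\le\beta+\Delta$. In both cases the internal transition lies in $\mathcal B(\tilde P)$.

The accumulated internal payoff plus the robust value-to-go of $\pi$ under $P$ is therefore a submartingale. So the expected internal return is at least $V_j^\pi(P)$.

Let $e_h$ be the probability of being detached at step $h$. Then $e_1=0$ and $e_{h+1}\le\Delta/\beta+(1-\beta)e_h$, so $e_h\le\Delta/\beta^2$. The real and internal payoffs agree at attached steps and differ by at most $1$ otherwise. Summing over $h$ proves (ii). $\square$

## C Proofs of Theorem 1 and Proposition 1

### C.1 Proof of Theorem 1

By Lemma 4 and a union bound, with probability at least $1-\delta$ every row of $\hat P$ is within $\Delta$ of the corresponding row of $P^0$. On this event, Lemma 5 transfers a policy in either direction with a loss of at most $H\bar H\Delta=\epsilon/2$ in each objective.

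Transferring $\pi^*$ to $\hat P$ gives a policy that is feasible in line 3 and has reward at least $V_r^{\pi^*}-\epsilon/2$. Hence

$$V_r^{\tilde\pi}(\hat P)\ge V_r^{\pi^*}-\epsilon/2,\qquad V_g^{\tilde\pi}(\hat P)\ge b-\epsilon/2.$$

Line 4 transfers $\tilde\pi$ back to $P^0$ and so returns an $\epsilon$-solution. The number of samples is $H|S||A|N$.

Neither the event nor the transferred policy depends on the objective, so the proof covers any number of constraints. When $\bar H=H$ we use only Lemma 5(i), which leaves the policy unchanged. This gives the static and Markov versions. $\square$

### C.2 Proof of Proposition 1

Put $\Delta=\epsilon/(2H^2)$. For a fixed $v\in[0,1]^S$, discretize $\eta\in[0,1/\beta]$ with spacing $\Delta/4$ and apply Hoeffding's inequality. This gives $|L_{\hat P}v-L_Pv|\le\Delta$ with probability $1-\delta'$, using $O(\Delta^{-2}\log(2/(\beta\Delta\delta')))$ samples.

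Let $\hat V$ be the empirical optimal robust value function. Since $\hat V_{h+1}$ is independent of the samples at step $h$, we may take $v=\hat V_{h+1}/H$ in each row of that step. After a union bound, every empirical backup has error at most $\epsilon/(2H)$. The operator $L_P$ is nonexpansive in the sup norm. By backward induction, both the true optimal value and the true value of the greedy policy are within $\epsilon/2$ of $\hat V_1$. $\square$

## D Proofs of Theorems 2 and 3 and Corollary 1

Fix a surjection $\mathrm{sgn}:A\to\{\pm1\}$. Unspecified payoffs are zero, and unspecified rows are fixed and known.

Given a switch system, we use the following *final stage* at step 3. Action $a$ at state $s$ has reward $v_\sigma^+(s)$ and utility $v_\sigma^-(s)$, where $\sigma$ is the constant vector $\mathrm{sgn}(a)$. Given the history through step 2, the expected final-stage payoffs of any policy are then $v_\sigma^\pm$ for some $\sigma\in[-1,1]^I$. Here $\sigma_i$ is the mean sign of its action at $y_i$.

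We put $\gamma=320\epsilon/\kappa$ and take $\Pi_0,\Pi_1,\theta,n$ from Lemma 6. Thus

$$n+1\ge\frac{c\,m\kappa^2}{\epsilon^2\log(2m)}.\tag{9}$$

### D.1 Proof of Theorem 2

**The geometric term.** Fix $\tau\in[C\epsilon\Lambda,1]$ and take the system of Lemma 2. Since $\tau^{1/\alpha}\ge\epsilon$, we have $\log(2m)\le\Lambda$. Since $\kappa\ge c\tau$, the hypothesis of Lemma 6 holds when $C$ is large.

The instance has three active steps.

1. Action $a$ has reward $(1+\mathrm{sgn}\,a)/2$ and utility $(1-\mathrm{sgn}\,a)/2$. The nominal next state is uniform on $S$.
2. The row of $(s,a)$ is $P_{\xi(s,a)}$. At each state, one uniformly chosen action is *planted* and has $\xi\sim\Pi_1$. The other actions have $\xi\sim\Pi_0$. All draws are independent.
3. The final stage is played.

Set $b=\frac12+K^-+\kappa\theta/8$.

*A good policy exists.* Choose a uniform sign at step 1 and the planted action at step 2. At step 3, play $\sigma(\xi)$ for the row just used. By (4), against any dynamic adversary this policy earns at least $\frac12+K^\pm+\kappa\theta/8$ in the two objectives. It is therefore feasible, and every $\epsilon$-solution satisfies

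$$V_r^{\hat\pi}+V_g^{\hat\pi}\ge1+K^++K^-+\frac{\kappa\theta}4-2\epsilon.\tag{10}$$

Choosing the sign $-1$ at step 1 instead gives utility at least $b+1/2$.

*A solution must find the planted actions.* Evaluate reward under the static model that uses $Q_\xi^+$ at step 2, and utility under the one that uses $Q_\xi^-$. Both leave step 1 unchanged. The history through the second action therefore has the same law under both.

Let $\bar w$ be the probability that the second action is planted. Conditioning on this history and applying (5) and Lemma 6 gives

$$V_r^{\hat\pi}+V_g^{\hat\pi}\le1+K^++K^-+\frac\kappa4\Big(\theta+\frac\gamma{20}-(1-\bar w)\gamma\Big).$$

With (10), this yields $1-\bar w\le\frac1{20}+\frac{8\epsilon}{\kappa\gamma}\le\frac1{10}$.

A successful learner thus has $\mathbb E\bar w\ge\frac34\cdot\frac9{10}>0.65$. Apply Lemma 7 with one group for each state, taking as weights the action probabilities conditional on that state. The budget must exceed $|S||A|(n+1)/400$. By (9) and Lemma 2, this is at least

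$$\frac{c\,|S||A|\,\tau^2M(\rho\tau^{1/\alpha})}{\epsilon^2\Lambda}.$$

Taking the supremum over $\tau$ gives the first term.

**The horizon term.** Take $g\equiv1$ and $b=0$. Let $T=\lfloor(H-1)/2\rfloor$ and $\gamma'=10\epsilon/T\le1/8$. Use $o,o'$ from any switch system, and let $\omega=(\rho/R)^p$.

At odd steps the nominal row is uniform. At steps $2,4,\dots,2T$, each state has one uniformly chosen planted action. It leads to $o$ with probability $3/4+\gamma'$, and other actions lead to $o$ with probability $3/4$. The remaining mass goes to $o'$. The reward at steps $3,5,\dots,2T+1$ is $\mathbf 1\{s\ne o'\}$.

An adversary can move at most mass $\omega$ from $o$ to $o'$, so the optimum is at least $T(3/4-\omega+\gamma')$. Consider the static adversary that moves exactly this mass at even steps and does nothing else. Against it, a policy earns $T(3/4-\omega+\gamma'\bar w)$, where $\bar w$ is its average probability of choosing a planted action. An $\epsilon$-solution therefore has $\bar w\ge9/10$.

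By Pinsker's inequality, the laws of $\lfloor c/\gamma'^2\rfloor$ samples from the two types of row are within total variation distance $1/20$. Apply Lemma 7 to the $T|S|$ groups indexed by step and state. The action probabilities in a group depend only on the policy and on rows at earlier steps, as the lemma permits. The budget is at least $cT|S||A|/\gamma'^2\ge cH^3|S||A|/\epsilon^2$. $\square$

### D.2 Proof of Theorem 3

Apply Lemma 2 with $\tau=(\ell/\rho)^\alpha$. Then $m\ge c|S|$ and $\kappa\ge c(\ell/\rho)^\alpha$, and the hypothesis of Lemma 6 holds. Put $\omega=(\rho/R)^p$. Choose a set $J\subseteq I$ of size $\min\{2m,|A|\}$, a surjection from $A$ to $J$, and a default action $a_0$. Define $f(y_l)=\phi_l^+$, $f(o')=0$, and $f=1$ elsewhere.

The instance is as follows.

1. An action mapped to $i$ has reward and utility $(1-t_i^+)/2$. Its row puts mass $1/2$ on each of $o$ and $x_i^+$.
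2. Reward and utility both equal $f$. The pairs $(y_i,a)$ with $i\in J$ and $a\ne a_0$ form one group. A uniformly chosen pair is planted and has row $P_\xi$ with $\xi\sim\Pi_1$. The others in the group have independent $\xi\sim\Pi_0$. All remaining rows are $P_\xi$ with $\xi=0$.
3. The final stage is played.

Set $b=K^-+1-\omega+\kappa\theta/16$.

*A good Markov policy exists.* Suppose $(y_i,a)$ is planted with vector $\xi$. Choose $i$ at step 1. At step 2, play $a$ at $y_i$ and $a_0$ elsewhere. At step 3, play $\sigma(\xi)$. By Lemma 1, the robust values at step 2 are $K^\pm+f'$, where

$$f'=f+\tfrac\kappa8\|\xi\|\mathbf 1_{y_i}.$$

By (a) and (c), $\min_y\{f'(y)+\psi(x,y)\}$ equals $1$ at $x=o$ and $t_i^++\kappa\|\xi\|/8$ at $x=x_i^+$. Inequality (7), applied to $f'$, shows that the total values are at least $K^\pm+1-\omega+\kappa\theta/16$. In particular, the policy is feasible.

*A solution must find the planted pair.* At step 1, let both adversaries move all the mass of $x_i^+$ to $y_i$, where $i$ is the index chosen by the agent. Let them spend the remaining budget on moving mass from $o$ to $o'$. The first two steps then pay $1-\omega$ in expectation in each objective, for every action. At step 2 the adversaries use $Q_\xi^\pm$.

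With probability $1/2$ the second state is $o$ or $o'$, where $\xi=0$. Conditional on the other event, let $\bar w$ be the probability that the policy selects the planted pair. The default action has $\|\xi\|=0\le\theta-\gamma$. So (5) gives

$$V_r^{\hat\pi}+V_g^{\hat\pi}\le K^++K^-+2(1-\omega)+\frac\kappa8\Big(\theta+\frac\gamma{20}-(1-\bar w)\gamma\Big).$$

An $\epsilon$-solution must therefore have $1-\bar w\le\frac1{20}+\frac{16\epsilon}{\kappa\gamma}=\frac1{10}$. Apply Lemma 7 to the single group of $|J|(|A|-1)\ge2$ rows, and use (9). $\square$

### D.3 Proof of Corollary 1

On a grid, $\rho^{-d}\le C|S|$ and

$$\Gamma(z)\asymp\sup_{z\le\tau\le1}\min\{|S|\tau^2,\ \rho^{-d}\tau^{2-d/\alpha}\}.$$

If $d\le2\alpha$, both terms are nondecreasing in $\tau$, so $\Gamma(z)\asymp\rho^{-d}$.

If $d>2\alpha$, the second term decreases, and the two cross at $\tau=(\rho|S|^{1/d})^{-\alpha}\le C$. Hence

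$$\Gamma(z)\asymp\min\{\rho^{-d}z^{2-d/\alpha},\ \rho^{-2\alpha}|S|^{1-2\alpha/d}\}.$$

Substitute these expressions in Theorems 1 and 2. For fixed $\rho$, the quantity $\bar H$ is bounded, which gives the last assertion. $\square$

## E Technical Lemmas

**Fact 1** (Bronshtein, 1976). *For $0<\tau\le\lambda$, the convex functions on $[0,1]^d$ that are bounded by $\lambda$ and $\lambda$-Lipschitz have a sup-norm $\tau$-cover of log-cardinality at most $C(\lambda/\tau)^{d/2}$.*

**Fact 2** (Dudley's bound and bounded differences; Wainwright, 2019, Chapters 4 and 5). *Let $\mathcal F$ be a class of $[0,1]$-valued functions with sup-norm covering numbers $\mathcal N(\tau)$, and let $\hat P$ be the empirical law of $N$ samples from $P$. For each $z\in(0,1]$, with probability at least $1-\delta'$,*

$$\|\hat P-P\|_{\mathcal F}\le Cz+\frac C{\sqrt N}\int_z^1\sqrt{\log\mathcal N(\tau)}\,d\tau+\sqrt{\frac{\log(1/\delta')}{2N}}.$$

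**Fact 3** (Cai & Low, 2011, Lemma 1, with Bernstein's bound on polynomial approximation of $|t|$). *There is an absolute constant $c_0>0$ with the following property. For every integer $L\ge1$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $L$ moments and $\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c_0/L$.*

**Lemma 6.** *There is an absolute constant $c_1>0$ such that, for $m\ge1$ and $0<\gamma\le c_1/\log(2m)$, there are a number $\theta$ and priors $\Pi_0,\Pi_1$ on $[-1,1]^m$ with the following properties.*

*(i) Almost surely, $\|\xi\|\le\theta-\gamma$ under $\Pi_0$, and $\theta\le\|\xi\|\le\theta+\gamma/20$ under $\Pi_1$.*

*(ii) For $n=\lfloor c_1m/(\gamma^2\log(2m))\rfloor$, the two mixture laws of $n$ samples from $P_\xi$ are within total variation distance $1/20$.*

*Proof.* First suppose $m\ge m_0$, for an absolute constant $m_0$ chosen below. Put $L=\lceil2\log_2m\rceil$ and $\zeta=2\gamma L/c_0$. For small $c_1$ we have $\zeta\le1$. For $j=0,1$, draw the coordinates $\xi_i/\zeta$ independently from the measure $\nu_j$ of Fact 3. The resulting means $\mu_j$ of $\|\xi\|$ satisfy $\mu_1-\mu_0\ge2\gamma$.

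A sample from $P_\xi$ can be generated, without knowing $\xi$, from a uniform index $i\in\{1,\dots,m\}$ and a random sign of mean $\xi_i$. Draw a Poisson number of these index-sign pairs, with mean $2n$. Different coordinates then give independent observations, and each receives $k\sim\mathrm{Poisson}(2n/m)$ signs.

Given $k$, the density of one coordinate's signs $z\in\{\pm1\}^k$ relative to the uniform law is

$$\sum_{E\subseteq\{1,\dots,k\}}\mathbb E\big[\xi_i^{|E|}\big]\prod_{e\in E}z_e.$$

Terms with $|E|\le L$ agree under the two priors. By Cauchy–Schwarz and Parseval, the squared total variation distance for one coordinate is at most

$$\sum_{l>L}\mathbb E\binom kl\zeta^{2l}=\sum_{l>L}\frac{(2n\zeta^2/m)^l}{l!}\le4^{-L}.$$

The last step uses $l!\ge(l/e)^l$ and $2n\zeta^2/m\le L/(4e)$, which holds for small $c_1$.

Over all coordinates, the distance is at most $m2^{-L}\le1/m$. The Poisson sample size is at least $n$ with probability at least $1/2$, and total variation distance is nondecreasing in the sample size. So the distance for exactly $n$ samples is at most $2/m$.

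Now condition the $j$th prior on $\big|\|\xi\|-\mu_j\big|\le\gamma/40$, and call the result $\Pi_j$. By Chebyshev's inequality, this removes probability at most $6400L^2/(c_0^2m)$. Choose $m_0$ so that $2/m+12800L^2/(c_0^2m)\le1/20$ for all $m\ge m_0$. Then (ii) holds, and (i) holds with $\theta=\mu_1-\gamma/40$.

For $m<m_0$, take point masses at $0$ and $(\gamma,\dots,\gamma)$, and let $\theta=\gamma$. The KL divergence of the second row from the first is at most $\gamma^2$. Pinsker's inequality gives (ii) for small $c_1$. $\square$

**Lemma 7.** *Suppose the unknown rows form $G$ groups of $k\ge2$ rows each. In each group, one uniformly chosen row is planted and drawn from a prior $\Pi_1$, and the others are drawn from a prior $\Pi_0$. All draws are independent. Suppose the mixture laws of $n$ samples under the two priors are within total variation distance $1/20$.*

*A learner makes at most $Gk(n+1)/400$ adaptive queries. Its output determines nonnegative weights on the rows of each group, with sum at most $1$ in each group. The weights in a group may also depend on the true rows of other groups. Then the average weight $\bar w$ of the planted rows satisfies $\mathbb E\bar w\le0.65$.*

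*Proof.* Call a group *heavy* if it receives more than $k(n+1)/20$ queries. At most $G/20$ groups are heavy.

Fix a group, with weights $w(a)$ and planted row $a^*$. Define $Y_a\in[0,1]$ as follows.

- If row $a$ receives at most $n$ queries, set $Y_a=w(a)$.
- Otherwise, set $Y_a=1$ if its $(n+1)$st query is among the first $k(n+1)/20$ queries to the group, and $Y_a=0$ if not.

On every run,

$$w(a^*)\le Y_{a^*}+\mathbf 1\{\text{the group is heavy}\},\qquad\sum_aY_a\le1+\frac k{20}.$$

The variable $Y_a$ depends on row $a$ only through its first $n$ samples. Let $\mathbb E_0$ denote expectation when all rows of this group are drawn from $\Pi_0$ and the other groups are unchanged. Then $\mathbb E[Y_a\mid a^*=a]\le\mathbb E_0Y_a+1/20$. Averaging over $a$ gives

$$\mathbb EY_{a^*}\le\frac1k+\frac1{20}+\frac1{20}\le0.6.$$

Averaging over groups and adding the fraction of heavy groups gives $\mathbb E\bar w\le0.65$. $\square$
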